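# A Sharp Threshold for Training-time Neuron Alignment with Fixed Neuron Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model fusion averages the weights of separately trained networks, and it fails when the runs assign features to different neurons. Li et al. proposed to prevent this by freezing a shared random fraction $\rho$ of the weights at their initial values (TNA-PFN). Existing connectivity guarantees for such anchors concern untrained networks, or assume that the frozen weights dominate the learned ones. This paper gives a guarantee for trained, feature-learning networks of any fixed depth, on arbitrary data, with smooth bounded nonlinearities. We consider width $n$, initialization variance $\sigma^2/n$, and noisy gradient descent with weight decay at temperature $\tau/n$. In the long-time limit, runs concentrate in one convex basin, and their expected loss barrier is

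$$O\Big(\sqrt{\tau/(\sigma\sqrt\rho)}+(\rho n)^{-1/6}\Big)$$

without any post-hoc matching. The threshold is sharp. For deep tanh networks on every nontrivial task, as $n\to\infty$ and $\tau\to0$, the barrier vanishes if and only if $\sigma\sqrt\rho/\tau\to\infty$. The alignment is also asymptotically lossless: with weak anchors above the threshold, the average of any number of runs is competitive with the regularized global optimum over all unmasked networks. For one hidden layer and a convex loss, the same threshold appears after a training time logarithmic in the width.

## I. Introduction

Averaging the parameters of several networks is the basic operation of model soups [2] and federated learning [3]. It works when the networks are linearly mode connected (LMC), meaning that the loss stays low on the segment between them [4]. Often they are not. Neurons can be relabeled without changing the function, and training noise can lead two runs to different labelings even from a common initialization [5], [6].

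The usual remedy is to match neurons after training, which requires a procedure adapted to the symmetries of each architecture. Li et al. [1] suggested a simpler one. All runs freeze the same random subset of the initial weights, and these *anchors* are meant to make the runs agree on their own. Their experiments show lower barriers for many architectures. They also show a tradeoff between connectivity and accuracy, and a residual barrier that the authors attribute to noise.

The question behind that work is whether anchors can make independent runs agree *without limiting what they learn*. Its theorem concerns two-layer networks with random weights and gains a factor $\sqrt{1-\rho}$, which is small only when almost everything is frozen. Later results show that fixed weights remove exact symmetries [9], [10], and that they give LMC when they dominate the trained weights [11].

This paper answers the question positively for the equilibrium of noisy gradient descent. Anchors that are too weak to affect the attainable loss still determine what almost every neuron computes. The contributions are as follows.

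- **One convex basin.** At every fixed depth, the neuron misalignment between runs is $O(\tau/\kappa+(\rho n)^{-1/3})$, where $\kappa=\sigma\sqrt\rho$. The proof uses no symmetry group and no assumption on the minimizers. It covers fully connected, residual, convolutional and attention layers with bounded signals.
- **A sharp threshold.** If $\kappa=O(\tau)$, a constant barrier remains, even when the anchors destroy every permutation and sign symmetry.
- **Lossless fusion.** If $\tau\ll\kappa\ll1$, the average of $K$ runs satisfies an oracle inequality against all unmasked networks, with an error independent of $K$.
- **Finite time.** For one hidden layer and a convex loss, the threshold holds at all times beyond $e^{O(1/\tau)}\log n$.

Section II reviews related works. Section III gives the setting and the threshold. Section IV treats multi-model fusion, and Section V treats finite training times. The proofs are in the Appendix.

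## II. Related Works

### A. Model Fusion and Linear Mode Connectivity

Frankle et al. [4] used LMC to measure the stability of training under noise. Entezari et al. [5] conjectured that trained networks are connected after suitable permutations, and algorithms for matching neurons appear in [6], [7]. Ferbach et al. [8] proved connectivity after permutation for wide two-layer mean-field networks, and for deep networks with independent neuron weights. No permutation is applied in the present paper.

### B. Symmetry Breaking with Fixed Weights

Lim et al. [9] fix random entries of each matrix and prove that suitable masks remove the automorphisms of the computation graph. They observe LMC empirically, and find it important that the fixed entries be large. Ziyin et al. [10] remove reflection symmetries by combining a random shift with weight decay.

The closest theory is that of Bürgin et al. [11]. They study individual layers with inputs near a subspace, and compute the cost in weight norm of reassigning features to neurons. They already argue that the scale of the fixed weights matters and that a mask alone may be ineffective. Their LMC analysis assumes that the fixed part of each neuron dominates at both endpoints, and they note that small trainable deviations keep a network near a random-feature model. Here alignment is derived from the training law, for the whole network, while the anchors may tend to zero in operator norm.

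### C. Works behind the Proof Techniques

Bounding thermal fluctuations by differentiating a free energy in a random field is a standard idea in disordered systems [14], [15]. Our step from frozen entries to all entries of the gradient adapts matrix completion on expanders [16]. The finite-time argument adapts the defective log-Sobolev inequalities of [17], [18] to neurons with different anchors. The description of architectures follows tensor programs [13], and the scaling follows the feature-learning scaling of [12].

## III. Hypothesis and Theory of Training-time Neuron Alignment: a Threshold in Linear Mode Connectivity

### A. Preliminary of Linear Mode Connectivity

Write $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$. The parameters are $n\times n$ matrices $W=(W_1,\dots,W_L)$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix. Set $\|W\|=\max_l\|W_l\|$ and $\|W\|_F^2=\sum_l\|W_l\|_F^2$.

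A labeled example $\xi$ has a fixed embedding $h_0(\xi)\in\mathbb R^{n\times p}$. Rows index neurons, and columns index positions such as tokens. For $l=1,\dots,L$, the network computes

$$
\begin{aligned}
z_l&=W_lh_{l-1},\\
s_l&=\operatorname{avg}_i\,\psi_{l,i}(\xi,z_{\le l,i},s_{<l})\in\mathbb R^q,\\
h_{l,i}&=\phi_{l,i}(\xi,z_{\le l,i},s_{\le l})\in\mathbb R^p .
\end{aligned}\tag{1}
$$

Here $z_{\le l,i}$ collects the $i$-th rows of $z_1,\dots,z_l$. The output is $f_W(\xi)=s_L$. For a distribution $Q$ of examples, let $\mathcal L_Q(W)=\mathbb E_{\xi\sim Q}\,\ell(\xi,f_W(\xi))$. The training distribution $P$ is arbitrary, and $\mathcal L=\mathcal L_P$.

**Assumption III.1.** There is $b\ge1$ with the following properties. The rows of $h_0$ have norm at most $b$. For each $\xi$, the maps $\phi_{l,i}$ and $\psi_{l,i}$ are $C^2$, with values and first two derivatives bounded by $b$. The same holds for $\ell(\xi,\cdot)$ on the ball of radius $b$, which contains all outputs.

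The basic example is the MLP with $p=1$, $h_l=\phi(z_l)$ and $f_W=\operatorname{avg}_i c_i\phi(z_{L,i})$, where the $c_i$ are fixed and bounded and $\phi$ is, for instance, tanh. Residual connections are allowed because $\phi_{l,i}$ sees all earlier pre-activations. A convolution uses one matrix per kernel offset. The statistics $s_l$ provide stabilized normalization of bounded activations. They also provide attention logits, when queries, keys and values pass through a bounded nonlinearity.

**Definition III.2 (Loss barrier [5]).**

$$B_Q(W,W')=\sup_{\alpha\in[0,1]}\Big\{\mathcal L_Q(\alpha W+(1-\alpha)W')-\alpha\mathcal L_Q(W)-(1-\alpha)\mathcal L_Q(W')\Big\}.$$

**Definition III.3 (Neuron misalignment).** If $z$ and $z'$ are the pre-activations of $W$ and $W'$ on $\xi$, set

$$d_\xi(W,W')=\sum_{l=1}^L\operatorname{avg}_i\min\{1,|z_{l,i}-z'_{l,i}|^2\},\qquad d_Q=\mathbb E_{\xi\sim Q}\,d_\xi .$$

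Thus neurons are compared index by index, with no matching.

### B. Hypothesis

The hypothesis of [1] is that training in a shared subspace with fewer permutation symmetries improves LMC. A heuristic suggests a quantitative version. Anchors shift a pre-activation by about $\kappa=\sigma\sqrt\rho$, and one neuron accounts for about $1/n$ of the loss. Relabeling a neuron should therefore cost about $\kappa/n$, to be compared with the temperature $\tau/n$.

This does not prove alignment. In a deep network, the best labeling of a layer depends on the labelings of its neighbors. There may also be good solutions that no symmetry relates. The theorems below show that the predicted threshold is nevertheless correct.

### C. Training-time Neuron Alignment with Fixed Anchors

#### 1) Method Formulation

The initial weights $W^0$ have independent $\mathcal N(0,\sigma^2/n)$ entries. An independent mask $S$ has independent Bernoulli$(\rho)$ entries, where $1$ means frozen. The anchors are $A=S\odot W^0$. We write $W=A+V$, where $V$ vanishes on the frozen entries.

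All runs share $(S,W^0)$. Each starts at $W^0$ and follows masked noisy gradient flow with weight decay $\lambda>0$ and its own Brownian motion $\mathsf B$:

$$dV_t=-\big[(1-S)\odot\nabla\mathcal L(A+V_t)+\lambda V_t\big]dt+\sqrt{2\tau/n}\,(1-S)\odot d\mathsf B_t .\tag{2}$$

Put $\beta=n/\tau$, and let $\gamma$ be the law with independent $\mathcal N(0,1/(\beta\lambda))$ trainable entries. The process (2) is a reversible elliptic diffusion with finite invariant measure. As $t\to\infty$, its law converges to

$$\pi(dV)\propto e^{-\beta\mathcal L(A+V)}\gamma(dV).\tag{3}$$

In Sections III and IV, a *run* is $W=A+V$ with $V\sim\pi$. Two runs $W,W'$ are independent given $(S,A)$. We write $\langle\cdot\rangle$ for expectation given $(S,A)$, and $\mathbb E$ for total expectation. Vanilla training is the case $\rho=0$. The equilibrium of a randomly pruned network is the case $\sigma=0$.

Define

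$$\kappa=\sigma\sqrt\rho,\qquad \varepsilon=\frac\tau\kappa+(\rho n)^{-1/3},$$

where $\varepsilon$ is used only when $\kappa>0$. Throughout, $n\ge2$, $0<\tau\le1$ and $\kappa\le b$. We assume either that $(\log n)/n\le\rho\le0.9$, or that $\rho=0$ and $\sigma\le b$. Positive constants $C,c$ depend only on $L,p,q,b,\lambda$. In particular, they do not depend on the width, the data or the sample size.

#### 2) Theoretical Analysis

**Theorem III.4 (One convex basin).** *Let $\kappa>0$ and $\overline W=\langle W\rangle$. For every distribution $Q$, there is a convex function $\mathcal D$ of the weights, depending on $(S,A)$, such that*

$$d_Q(X,\overline W)\le\mathcal D(X)\quad\text{for all weights }X,\qquad \mathbb E\,\mathcal D(W)\le C\varepsilon .\tag{4}$$

*Consequently, two runs satisfy*

$$\mathbb E\,d_Q(W,W')\le C\varepsilon,\qquad \mathbb E\,B_Q(W,W')\le C\sqrt\varepsilon .\tag{5}$$

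The main idea is to study the gradients that the mask discards. Since the anchor values are random, different runs must have nearly the same gradient on the frozen entries. Backpropagation gives the gradient a factorized form, so agreement on a random set of entries forces agreement overall. On the trainable entries, weight decay balances the gradient, so the runs compute the same features. The proof is in Appendix B.

**Remark III.5.** The set $\{\mathcal D\le C\varepsilon/\delta\}$ is convex and contains a run with probability at least $1-\delta$. The loss $\mathcal L_Q$ varies on it by $O(\sqrt{\varepsilon/\delta})$. Since $Q$ is arbitrary, this covers the test loss. The bounds are uniform in the width at fixed $\tau$, so the noise variance $\tau/(\lambda n)$ per weight may remain a fixed fraction of the initial variance.

For the converse, define

$$J(X)=\mathcal L(X)+\frac\lambda2\|X\|_F^2,\qquad J^*=\min_X\Big\{\mathcal L(X)+\frac{\lambda}{2(1-\rho)}\|X\|_F^2\Big\},$$

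where the minimum is over all unmasked networks. We consider two kinds of symmetry.

- **Case (S), signs.** The network is an MLP with an odd activation and $L\ge2$. Set $\tilde\kappa=\kappa$ and $J_{\rm sym}=J(0)$.
- **Case (P), permutations.** The architecture is arbitrary, and $\psi_{L,i}=\psi(\xi,z_{L,i})$ for a single function $\psi$. Set $\tilde\kappa=\kappa+\sqrt\rho$. Let $J_{\rm sym}$ be the minimum of $J$ over networks whose last matrix has identical rows.

The gap $g=J_{\rm sym}-J^*$ measures how much the task rewards breaking the symmetry. In case (S), $g>0$ says only that the regularized optimum beats the zero predictor.

**Theorem III.6 (Weak anchors leave a barrier).** *In case (S) or (P), if $g>0$, then*

$$\mathbb E\,B_P(W,W')\ge c\,g^2\exp\Big(-\frac{C\tilde\kappa}{g^2\tau}\Big)-C\big(\tilde\kappa+\sqrt\tau+n^{-1/2}\big).\tag{6}$$

The proof is in Appendix D. We call a sequence of tasks *nontrivial* if $g$ stays bounded away from zero.

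**Corollary III.7 (Sharp threshold).** *Fix $L,p,q,b,\lambda$, and let $n\to\infty$ and $\tau\to0$ along a nontrivial sequence of tasks. Assume case (S), or case (P) with $\sigma$ bounded away from zero. Then*

$$\mathbb E\,B_P(W,W')\to0\quad\Longleftrightarrow\quad \frac{\sigma\sqrt\rho}{\tau}\to\infty .$$

*For the standard initialization $\sigma=1$, the condition is $\rho\gg\tau^2$.*

*Proof:* If $\kappa/\tau\to\infty$, then eventually $\rho n\ge\log n$, so $\varepsilon\to0$ and (5) applies. Otherwise $\tilde\kappa/\tau$ is bounded along a subsequence. On that subsequence, the first term of (6) is bounded below and the second tends to zero. $\square$

**Remark III.8.** Nontriviality is mild. Take any network of width $m$, repeat each input coordinate and readout coefficient $k$ times, and replace $W_l$ by $W_l\otimes(\mathbf 1\mathbf 1^\top/k)$. This preserves both the function and the Frobenius norm. Hence, in case (S), one finite network that beats the zero predictor gives a uniform gap at all widths $km$, once $\lambda$ is small enough.

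**Remark III.9.** Removing symmetries is not sufficient. In case (S), fix $\rho>0$ and take $0<\sigma\le\tau$. With probability tending to one, every neuron has an incoming anchor, and all anchors have distinct absolute values. No nontrivial permutation or sign change of neurons then preserves $A$. Yet the barrier persists, as it does for pruning.

On the other hand, an average of $k\ge\log n$ anchors per neuron suffices if their standard deviation is $\kappa/\sqrt k$ with $\kappa\gg\tau$. This agrees with the observation in [9] that sparse fixed weights need to be large.

## IV. Training-time Neuron Alignment for Lossless Multi-model Fusion

Freezing every weight would also remove the barrier, so the loss of the aligned networks must be controlled as well.

**Theorem IV.1 (Lossless fusion).** *Let $\kappa>0$. Let $\widehat W=\sum_{k=1}^K\alpha_kW^k$ be a fixed convex combination of $K$ runs, which need not be independent. For every $Q$,*

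$$\mathbb E\,d_Q(\widehat W,\overline W)\le C\varepsilon .$$

*Moreover,*

$$\mathbb E\Big[\mathcal L(\widehat W)+\frac\lambda2\|\langle V\rangle\|_F^2\Big]\le J^*+C(\kappa+\sqrt\varepsilon).\tag{7}$$

*The constants do not depend on $K$ or on the coefficients.*

The proof is in Appendix C.

**Remark IV.2.** The terms $\kappa$ and $\sqrt{\tau/\kappa}$ in (7) give a quantitative form of the connectivity-accuracy tradeoff, and both can be made small. Given $\eta\le1/2$, take $\tau=\eta^3$ and $n\ge\eta^{-8}$. Then use either of the following choices:

- the standard initialization $\sigma=1$, with $\rho=\eta^2$;
- the default mask ratio $\rho=0.4$ of [1], with $\sigma=\eta$.

In both cases, the barrier and the error in (7) are $O(\eta)$. The anchors have operator norm $O(\eta)$, so the features come from the trained weights. The only remaining effect of the mask on the benchmark $J^*$ is the rescaling of $\lambda$ by $1/(1-\rho)$.

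## V. Training-time Neuron Alignment in Finite Time

For one hidden layer, the threshold can be proved along the trajectory (2).

**Theorem V.1.** *Let $L=1$, and let $\ell(\xi,\cdot)$ be convex. Let $W_t,W_t'$ follow (2) from the same initialization with independent noise. For every $t\ge e^{C/\tau}\log n$, the following hold.*

1. *$\mathbb E\,\mathcal L(W_t)\le J^*+C(\kappa+\sqrt\tau+n^{-1/2})$.*
2. *If $\kappa>0$, then $\mathbb E\,B_Q(W_t,W_t')\le C\big(\sqrt\varepsilon+(\tau n)^{-1/4}\big)$ for every $Q$.*
3. *In case (P) with $g>0$, the bound (6) holds for $W_t,W_t'$ with an additional error $C(\tau n)^{-1/2}$.*

The proof is in Appendix E. When $\tau n\to\infty$, the threshold of Corollary III.7 therefore holds at these times. A shared initialization alone no longer keeps two runs connected, whereas shared anchors above the threshold do.

## VI. Conclusion

Fixed anchors align the neurons of independently trained deep networks once their strength $\sigma\sqrt\rho$ dominates the noise level $\tau$. Under the hypotheses of Corollary III.7, this condition is also necessary. Anchors just above the threshold give asymptotically lossless fusion of any number of runs.

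The results have definite limits. The nonlinearities are smooth and bounded, which excludes ReLU. The noise is Gaussian rather than minibatch noise, and all runs train on the same distribution. The constants may grow quickly with the depth and with $1/\lambda$. For $L\ge2$, the theorems describe the long-time limit, and no efficient bound on the time needed to reach it is claimed.

# Appendix

Throughout, $\Pi=\Pi(W)$ denotes a bound of the form $C(1+\|W\|)^C$, which may change from line to line. Let $\mathcal H=L^2(P)$, with scalar or vector values as the context requires.

## A. Auxiliary Estimates

**Lemma A.1 (Propagation).** *For all weights $W,W'$ and all $\xi$, with $h'$ denoting the activations of $W'$,*

$$d_\xi(W,W')\le\Pi(W)\sum_l\operatorname{avg}_i\min\big\{1,|((W_l-W'_l)h'_{l-1})_i|^2\big\}\le\Pi(W)\|W-W'\|^2 .\tag{8}$$

*Also,*

$$|\mathcal L_Q(W)-\mathcal L_Q(W')|\le C\sqrt{d_Q(W,W')}\le\Pi(W)\|W-W'\|.\tag{9}$$

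*If $L=1$, then $\Pi$ can be replaced by $C$.*

*Proof:* Let $d_l$ be the $l$-th term of $d_\xi$, and let $t_l$ be the $l$-th term of the sum in (8). The maps $\phi$ and $\psi$ are bounded and Lipschitz, so induction gives

$$|s_l-s_l'|^2+\tfrac1n\|h_l-h_l'\|_F^2\le C\sum_{m\le l}d_m .$$

Taking $l=L$ gives the first inequality of (9). Next,

$$z_l-z_l'=(W_l-W_l')h'_{l-1}+W_l(h_{l-1}-h'_{l-1}),$$

so $d_l\le2t_l+C\|W\|^2\sum_{m<l}d_m$. Iterating this and using $\|h'_{l-1}\|_F\le b\sqrt n$ proves the remaining claims. $\square$

**Lemma A.2 (Derivatives).** *Fix $l$, and let $G=\nabla_{W_l}\mathcal L(W)$.*

**(a)** *There are $a_i,v_j\in\mathcal H$ such that*

$$G_{ij}=\tfrac1n(a_i,v_j)_{\mathcal H},\qquad \operatorname{avg}_i\|a_i\|_{\mathcal H}^2\le\Pi,\qquad \|v_j\|_{\mathcal H}\le b .$$

*Moreover, the nuclear norm of $G$ is at most $\Pi$.*

**(b)** *Let $u_1,\dots,u_n\in\mathbb R^n$, and let $\partial_{[i]}$ be the derivative in the direction that adds $u_i$ to row $i$ of $W_l$. Then*

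$$\sum_i|\partial_{[i]}^2\mathcal L|\le\Pi\max_i\|u_i\|_1^2 .$$

*Proof:* Fix $\xi$. Let $F$ be the loss on $\xi$ as a function of $z_l$, with earlier layers fixed and later ones recomputed.

**1) First derivatives.** For a perturbation $\dot z_l$, equation (1) gives, for $m\ge l$,

$$
\begin{aligned}
|\dot s_m|&\le C\Big(n^{-1/2}\sum_{k\le m}\|\dot z_k\|_F+\sum_{k<m}|\dot s_k|\Big),\\
\|\dot h_m\|_F&\le C\sum_{k\le m}\big(\|\dot z_k\|_F+\sqrt n\,|\dot s_k|\big),\\
\|\dot z_{m+1}\|_F&\le\|W\|\,\|\dot h_m\|_F .
\end{aligned}\tag{10}
$$

Hence the Jacobians of $z_m$ and $h_m$ have operator norm at most $\Pi$, and that of $s_m$ has norm at most $\Pi/\sqrt n$. In particular, $\|\nabla F\|_F\le\Pi/\sqrt n$.

Since $G=\mathbb E_\xi[\nabla F\,h_{l-1}^\top]$, we may take $a_i=n\nabla_{z_{l,i}}F$ and $v_j=h_{l-1,j}$. The nuclear norm is at most $\mathbb E_\xi\|\nabla F\|_F\|h_{l-1}\|_F\le\Pi$. This proves (a).

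**2) Second derivatives.** Choose unit vectors $w_i\in\mathbb R^p$ and signs $\eta_i$. Let $\partial_i$ differentiate in the direction that adds $w_i$ to $z_{l,i}$, and put $D=\sum_i\eta_i\partial_i^2$.

These directions are orthonormal. By step 1 and Bessel's inequality, every scalar coordinate $y$ of any $z_m$ or $s_m$ satisfies $\sum_i(\partial_iy)^2\le\Pi$. Each map $\chi\in\{\phi_{m,k},\psi_{m,k},\ell\}$ has at most $L(p+q)$ such arguments. Writing $\mathbf y$ for its vector of arguments, the chain rule gives

$$|D[\chi(\mathbf y)]-\nabla\chi(\mathbf y)\,D\mathbf y|\le\Pi .$$

Thus $Ds_m$, $Dh_m$ and $Dz_{m+1}$ satisfy (10), with additional terms $\Pi$, $\Pi\sqrt n$ and $0$ respectively. Since $Dz_m=0$ for $m\le l$, induction gives $|Ds_L|\le\Pi$, and so $|DF|\le\Pi$.

Choosing each $w_i$ and $\eta_i$ to attain the norm of the corresponding Hessian block yields

$$\sum_i\|\nabla^2_{z_{l,i}}F\|\le\Pi .$$

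Adding $u_i$ to row $i$ of $W_l$ adds to $z_{l,i}$ a vector of norm at most $b\|u_i\|_1$. Averaging over $\xi$ proves (b). $\square$

**Lemma A.3 (Norms).** *Let $N\sim\gamma$, and let $m_S$ be the largest row or column sum of any $S_l$. For each fixed $k\ge1$,*

$$\mathbb E\|S_l-\rho\mathbf 1\mathbf 1^\top\|^{2k}+\mathbb E\,m_S^k\le C_k(\rho n)^k,$$

$$\mathbb E\|A\|^k\le C_k\kappa^k,\qquad \mathbb E\|N\|^k\le C_k\tau^{k/2},\qquad \langle\|V\|^k\rangle\le C_k .$$

*Also, $\mathbb E(\|W\|-C_0)_+\le C/n$ for some constant $C_0$. In particular, all moments of $\Pi(W)$ are bounded.*

*Proof:* We use the following consequence of [19, Section 3]. Let $X$ be an $n\times n$ matrix with independent centered entries, either all Gaussian with standard deviation at most $v$, or all bounded by $v$. Let $w^2$ be the largest row or column sum of their variances. Then

$$\mathbb P\big(\|X\|>C(w+v\sqrt{\log n}+vt)\big)\le e^{-t^2}\qquad(t\ge0).$$

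If $\rho=0$, then $S=A=0$. Otherwise, apply the bound to $S_l-\rho\mathbf 1\mathbf 1^\top$, using $\log n\le\rho n$. The first claim follows, since

$$m_S\le2\max_l\|S_l-\rho\mathbf 1\mathbf 1^\top\|^2+2\rho n .$$

Next apply the bound to $A_l$ given $S$, with $w^2\le\sigma^2m_S/n$ and $v=\sigma/\sqrt n\le\kappa/\sqrt{\log n}$. Combined with the tail bound for $S$, this gives

$$\mathbb P\big(\|A\|>C\kappa(1+t/\sqrt{\log n})\big)\le Ce^{-t^2}.$$

For $N$, the bound gives $\gamma(\|N\|>C\sqrt\tau+t)\le Le^{-c\beta t^2}$. Since $|\mathcal L|\le b$, we have $\pi\le e^{2b\beta}\gamma$. After enlarging $C$, it follows that

$$\pi(\|V\|>C+t)\le Le^{-\beta-c\beta t^2}.$$

Integrating these tails, with $\beta\ge n$, proves the remaining claims. $\square$

All functions differentiated in Appendix B have polynomially bounded derivatives, and all the measures involved have Gaussian tails. This justifies the differentiations under the integral and the integrations by parts.

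## B. Proof of Theorem III.4

We use the Huber function, $H(r)=r^2$ for $0\le r\le1$ and $H(r)=2r-1$ for $r>1$. It is convex and increasing, and it satisfies

$$\min\{1,r^2\}\le H(r)\le\min\{r^2,2r^{4/3}\},\qquad H(r+r')\le2H(r)+2H(r').$$

Also, $H(tr)\le t^2H(r)$ for $t\ge1$. In steps 1–3, fix a layer $l$ and write $G=\nabla_{W_l}\mathcal L(W)$.

**1) The gradients agree on the frozen entries.** Condition on $S$, and define

$$\Phi(A)=\log\int e^{-\beta\mathcal L(A+V)}\gamma(dV).$$

For a frozen entry $e$ of layer $l$,

$$\partial_e\Phi=-\beta\langle G_e\rangle,\qquad \partial_e^2\Phi=\beta^2\operatorname{Var}_\pi(G_e)-\beta\langle\partial_e^2\mathcal L\rangle .$$

Gaussian integration by parts gives $\mathbb E[A_e\partial_e\Phi\mid S]=\frac{\sigma^2}{n}\mathbb E[\partial_e^2\Phi\mid S]$. Rearranging and summing over the frozen entries, we obtain the exact identity

$$\mathbb E\|S_l\odot(G-\langle G\rangle)\|_F^2=\frac\tau n\,\mathbb E\sum_{e:\,S_{l,e}=1}\partial_e^2\mathcal L-\frac{\tau}{\sigma^2}\,\mathbb E\operatorname{tr}(A_l^\top G).\tag{11}$$

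Split the frozen entries into at most $m_S$ groups, each containing at most one entry per row. Lemma A.2(b) then bounds the sum in (11) by $\Pi m_S$. Lemma A.2(a) gives $|\operatorname{tr}(A_l^\top G)|\le\Pi\|A\|$. By Lemma A.3, the right side of (11) is at most $C\tau\rho+C\tau\kappa/\sigma^2$. Since $\kappa/\sigma^2=\rho/\kappa$ and $\kappa\le b$,

$$\frac1\rho\,\mathbb E\|S_l\odot(G-\langle G\rangle)\|_F^2\le\frac{C\tau}{\kappa}.\tag{12}$$

**2) Agreement extends to the whole gradient.** Let $G'$ be the gradient of an independent run, and put $M=G-G'$. By Lemma A.2(a), $M_{ij}=\frac1n(a_i,v_j)$ for vectors in $\mathcal H\oplus\mathcal H$ with $\mathbb E\operatorname{avg}_i\|a_i\|^2\le C$ and $\|v_j\|\le\sqrt2\,b$. Define the operators

$$E_i=\frac1{\rho n}\sum_j(S_{l,ij}-\rho)\,v_j\otimes v_j .$$

For row $i$ of $M$,

$$n|M_i|^2=\frac n\rho\sum_jS_{l,ij}M_{ij}^2-(a_i,E_ia_i).\tag{13}$$

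Expanding in an orthonormal basis of the Hilbert–Schmidt operators gives

$$\operatorname{avg}_i\|E_i\|_{\rm HS}^2\le\frac{\|S_l-\rho\mathbf 1\mathbf 1^\top\|^2}{(\rho n)^2}\operatorname{avg}_j\|v_j\|^4 .$$

This inequality is deterministic, so it holds even though the trained features $v_j$ depend on the mask. By Lemma A.3, its right side has expectation at most $C/(\rho n)$.

From (13) and the properties of $H$,

$$\operatorname{avg}_iH(\sqrt n|M_i|)\le\frac2\rho\|S_l\odot M\|_F^2+4\operatorname{avg}_i\big(\|a_i\|^2\|E_i\|_{\rm HS}\big)^{2/3}.$$

The first term has expectation at most $C\tau/\kappa$ by (12). By Hölder's inequality, the second has expectation at most

$$4\big(\mathbb E\operatorname{avg}_i\|a_i\|^2\big)^{2/3}\big(\mathbb E\operatorname{avg}_i\|E_i\|_{\rm HS}^2\big)^{1/3}\le C(\rho n)^{-1/3}.$$

Applying Jensen's inequality to $G'$, we conclude that

$$\mathbb E\operatorname{avg}_iH\big(\sqrt n\,|(G-\langle G\rangle)_i|\big)\le C\varepsilon .\tag{14}$$

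**3) The gradient determines the action of the weights.** Let

$$\mathcal U(V)=\mathcal L(A+V)+\tfrac\lambda2\|V\|_F^2,\qquad Y=\nabla_{V_l}\mathcal U=\lambda V_l+(1-S_l)\odot G .$$

The density of $\pi$ is proportional to $e^{-\beta\mathcal U}$, so $\langle Y\rangle=0$. Hence

$$\lambda(W_l-\overline W_l)=Y-(1-S_l)\odot(G-\langle G\rangle).\tag{15}$$

Let $u\in[-b,b]^n$ depend only on $(S,A)$. Let $u_i$ be its restriction to the trainable positions of row $i$. In the notation of Lemma A.2(b), $(Yu)_i=\partial_{[i]}\mathcal U$. Integration by parts gives $\beta\langle(\partial_{[i]}\mathcal U)^2\rangle=\langle\partial_{[i]}^2\mathcal U\rangle$. Therefore

$$\mathbb E\operatorname{avg}_i(Yu)_i^2=\frac{\tau}{n^2}\,\mathbb E\sum_i\big(\lambda|u_i|^2+\partial_{[i]}^2\mathcal L\big)\le C\tau\le C\varepsilon .$$

The $i$-th entry of the last term of (15), applied to $u$, has absolute value at most $b\sqrt n\,|(G-\langle G\rangle)_i|$. Together with (14), this gives

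$$\mathbb E\operatorname{avg}_iH\big(|((W_l-\overline W_l)u)_i|\big)\le C\varepsilon .\tag{16}$$

**4) The convex basin.** Let $\overline h_l(\xi)$ be the activations of $\overline W$. For a large constant $C_1$, define

$$\mathcal D(X)=C_1(\|X\|-C_0)_++C_1\sum_l\mathbb E_{\xi\sim Q}\operatorname{avg}_iH\big(|((X_l-\overline W_l)\overline h_{l-1}(\xi))_i|\big).$$

This function is convex in $X$. If $\|X\|\le C_0+1$, the second term dominates $d_Q(X,\overline W)$ by (8). Otherwise the first term does, since $d_Q\le L$.

For fixed $\xi$, each column of $\overline h_{l-1}(\xi)$ depends only on $(S,A)$, so (16) applies to it. Together with Lemma A.3, this proves (4).

Since $\sqrt{d_Q}$ is a pseudometric, $d_Q(W,W')\le2\mathcal D(W)+2\mathcal D(W')$. Every $X$ on the segment from $W$ to $W'$ satisfies $\mathcal D(X)\le\mathcal D(W)+\mathcal D(W')$. Thus (9) gives

$$B_Q(W,W')\le C\sqrt{\mathcal D(W)+\mathcal D(W')}.$$

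Taking expectations proves (5). $\square$

## C. Proof of Theorem IV.1

For a law $\mu$ on the trainable weights, define the free energy

$$\mathcal F(\mu)=\int\mathcal L(A+V)\,\mu(dV)+\beta^{-1}\mathrm{KL}(\mu\|\gamma).$$

By (3), $\mathcal F(\mu)-\mathcal F(\pi)=\beta^{-1}\mathrm{KL}(\mu\|\pi)$. Let $J_S$ be the minimum of $J$ over weights that vanish on the frozen entries. The next lemma also holds when $\kappa=0$.

**Lemma C.1.** *We have $\mathbb EJ_S\le J^*+Cn^{-1/2}$. Moreover, given $(S,A)$, a run can be written as $W=A+N+U$, where $N\sim\gamma$ and $U$ vanishes on the frozen entries, in such a way that*

$$\mathbb E\Big[\mathcal L(W)+\frac\lambda2\|U\|_F^2\Big]\le\mathbb E\mathcal F(\pi)\le\mathbb EJ_S+C(\kappa+\sqrt\tau),\tag{17}$$

$$\mathbb EJ(U)\le\mathbb EJ_S+C(\kappa+\sqrt\tau).\tag{18}$$

*Proof:* **1) The cost of the mask.** Let $W^*$ attain $J^*$, and let $h^*$ be its activations. Comparison with the zero weights gives $\|W^*\|_F^2\le4b/\lambda$. Put $X=(1-S)\odot W^*/(1-\rho)$. Then $\|X\|\le C$ and $\mathbb E\|X\|_F^2=\|W^*\|_F^2/(1-\rho)$.

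The entries of $X-W^*$ are independent and centered. So for each $\xi$,

$$\mathbb E\|(X_l-W_l^*)h^*_{l-1}\|_F^2\le\frac{\rho}{1-\rho}\,b^2\|W_l^*\|_F^2\le C .$$

By (8) and (9), $\mathbb E|\mathcal L(X)-\mathcal L(W^*)|\le Cn^{-1/2}$. Since $J_S\le J(X)$, the first claim follows.

**2) An upper bound on the free energy.** Let $X_S$ attain $J_S$. As before, $\|X_S\|_F^2\le4b/\lambda$. Let $\mu$ be the translate of $\gamma$ by $X_S$, so that $\beta^{-1}\mathrm{KL}(\mu\|\gamma)=\frac\lambda2\|X_S\|_F^2$. By (9),

$$\mathcal F(\pi)\le\mathcal F(\mu)\le J_S+C\int\|A+N\|\,\gamma(dN).$$

Lemma A.3 gives the second inequality of (17).

**3) The decomposition.** Talagrand's inequality [20] states that any law $\mu$ can be coupled with $\mathcal N(0,vI)$ so that the mean squared distance is at most $2v\,\mathrm{KL}(\mu\|\mathcal N(0,vI))$. Apply it to $V\sim\pi$ and $N\sim\gamma$, with $v=1/(\beta\lambda)$, and set $U=V-N$. Then

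$$\tfrac\lambda2\langle\|U\|_F^2\rangle\le\beta^{-1}\mathrm{KL}(\pi\|\gamma),$$

which gives the first inequality of (17). Finally, $|\mathcal L(U)-\mathcal L(W)|\le\Pi(W)\|A+N\|$ by (9). Cauchy–Schwarz and Lemma A.3 give (18). $\square$

We now prove the theorem. By convexity and (4),

$$\mathbb E\,d_Q(\widehat W,\overline W)\le\mathbb E\mathcal D(\widehat W)\le\sum_k\alpha_k\mathbb E\mathcal D(W^k)\le C\varepsilon .$$

Taking $Q=P$ and using (9), we get $\mathbb E\mathcal L(\widehat W)\le\mathbb E\mathcal L(W^1)+C\sqrt\varepsilon$. Since $N$ is centered, $\langle V\rangle=\langle U\rangle$, and so $\|\langle V\rangle\|_F^2\le\langle\|U\|_F^2\rangle$. Lemma C.1 now gives (7), because $\sqrt\tau+n^{-1/2}\le C\sqrt\varepsilon$. $\square$

## D. Proof of Theorem III.6

Put $\delta=\tilde\kappa+\sqrt\tau+n^{-1/2}$. We may assume that $\delta\le c_0g$ for a small constant $c_0$. Indeed, $g\le2b$ and $B_P\ge0$, so otherwise (6) holds after enlarging $C$.

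**1) Misalignment forces a barrier.** Decompose the two runs independently as in Lemma C.1. The midpoint $\frac12(U+U')$ vanishes on the frozen entries, so its objective is at least $J_S$. The parallelogram law gives

$$\mathcal L\Big(\frac{U+U'}2\Big)-\frac{\mathcal L(U)+\mathcal L(U')}2\ge J_S-\frac{J(U)+J(U')}2+\frac\lambda8\|U-U'\|_F^2 .$$

By (9) and Lemma A.3, replacing $U,U'$ by $W,W'$ on the left changes its expectation by at most $C\delta$. Hence (18) gives

$$\mathbb E\,B_P(W,W')\ge\frac\lambda8\,\mathbb E\|U-U'\|_F^2-C\delta .$$

On the event $\|W\|\le C_0+1$, (8) gives $d_P(W,W')\le C(\|U-U'\|_F^2+\|N-N'\|^2)$. The complementary event has probability at most $C/n$. Therefore

$$\mathbb E\,B_P(W,W')\ge c\,\mathbb E\,d_P(W,W')-C\delta .\tag{19}$$

**2) Cheap relabelings force misalignment.** Let $T$ be an orthogonal involution of the space of trainable weights. Let $u(V)\in\mathcal H$ be a bounded Lipschitz function of one neuron's pre-activation. Set

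$$\Delta=\mathcal L(A+TV)-\mathcal L(A+V),\qquad Z=\|u(V)-u(TV)\|_{\mathcal H}^2\le C .$$

The measure $\nu=\min\{1,e^{-\beta\Delta}\}\,\pi$ is the minimum of $\pi$ and its image under $T$. It is therefore invariant under $T$, and $\nu\le\pi$. Comparing both $u(V)$ and $u(TV)$ with $\langle u\rangle$ gives

$$\langle Ze^{-\beta|\Delta|}\rangle\le\int Z\,d\nu\le4\big\langle\|u-\langle u\rangle\|_{\mathcal H}^2\big\rangle=2\big\langle\|u(V)-u(V')\|_{\mathcal H}^2\big\rangle .$$

In steps 3 and 4, we choose the neuron uniformly from one layer and construct $T$ so that

$$\mathbb EZ\ge cg^2,\qquad \mathbb E|\Delta|\le C\tilde\kappa/n ,\tag{20}$$

where $\mathbb E$ includes the random choice of indices. Jensen's inequality under the probability measure weighted by $Z$ then yields

$$\mathbb E\,d_P(W,W')\ge c\,\mathbb EZ\,\exp\Big(-\frac{\beta\,\mathbb E[Z|\Delta|]}{\mathbb EZ}\Big)\ge cg^2\exp\Big(-\frac{C\tilde\kappa}{g^2\tau}\Big).\tag{21}$$

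Together with (19), this proves (6). It remains to establish (20).

**3) Case (S).** Write $h=h_{L-1}$ and $u_i=h_i\in\mathcal H$. Lemma C.1 gives $\mathbb E\mathcal L(W)\le J^*+C\delta\le\mathcal L(0)-g/2$. Since $\phi(0)=0$, we have $|f_W|\le C\|W\|\,|h|/\sqrt n$. Cauchy–Schwarz then gives

$$\mathbb E\operatorname{avg}_i\|u_i\|_{\mathcal H}^2\ge cg^2 .$$

Let $T_i$ reverse the signs of row $i$ of $V_{L-1}$ and column $i$ of $V_L$. Reversing this row and column in the full weights preserves the output. So $A+T_iV$ has the same loss as the network obtained from $W$ by reversing only the *anchors* in this row and column.

In that network, $h_i$ becomes $h_i+\theta_i$, where

$$|\theta_i|\le C\min\{1,|(A_{L-1}h_{L-2})_i|\},\qquad \sum_i\theta_i^2\le Cn\|A\|^2 .$$

The vector $z_L$ changes by

$$\omega_i=\theta_iW_Le_i-2(h_i+\theta_i)A_Le_i .$$

As a function of $z_L$, the loss $F$ on $\xi$ satisfies $|\nabla F|\le C/\sqrt n$ and $\|\nabla^2F\|\le C/n$ everywhere. Taylor's formula and Cauchy–Schwarz give

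$$
\begin{aligned}
\sum_i|F(z_L+\omega_i)-F(z_L)|&\le|\theta|\,|W_L^\top\nabla F|+C\sqrt n\,|A_L^\top\nabla F|+\frac Cn\sum_i|\omega_i|^2\\
&\le\Pi\,(\|A\|+\|A\|^2).
\end{aligned}
$$

By Lemma A.3, this proves the second part of (20). Also, $u_i(T_iV)=-(h_i+\theta_i)$, so

$$\mathbb EZ=\mathbb E\operatorname{avg}_i\|2h_i+\theta_i\|_{\mathcal H}^2\ge cg^2-C\kappa^2 .$$

For small $c_0$, this proves the first part.

**4) Case (P).** Let $u_i=\psi(\cdot,z_{L,i})\in\mathcal H$, so that $f_W=\operatorname{avg}_ju_j$. Let $u_i^U$ be the same function for the network with weights $U$. Form $U^{[i]}$ from $U$ by replacing every row of $U_L$ with row $i$. Its output is $u_i^U$, and $\operatorname{avg}_i\|U^{[i]}\|_F^2=\|U\|_F^2$. Hence

$$J_{\rm sym}\le\operatorname{avg}_iJ(U^{[i]})\le J(U)+b\operatorname{avg}_{i,j}\|u_i^U-u_j^U\|_{\mathcal H}.$$

By (8), $\mathbb E\operatorname{avg}_i\|u_i-u_i^U\|_{\mathcal H}\le C\delta$. By Lemma C.1, $\mathbb EJ(U)\le J^*+C\delta$. It follows that

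$$\mathbb E\operatorname{avg}_{i,j}\|u_i-u_j\|_{\mathcal H}^2\ge cg^2 .$$

Drop the layer index $L$, and write $h=h_{L-1}$. Let $T_{ij}$ exchange $V_{ik}$ and $V_{jk}$ for every $k$ at which both are trainable. It replaces $z_i$ by $z_j+\zeta_{ij}$ and $z_j$ by $z_i-\zeta_{ij}$, where

$$\zeta_{ij}=\sum_{k:\,S_{ik}+S_{jk}\ge1}(W_{ik}-W_{jk})h_k=r_{ij}-r_{ji},\qquad r_{ij}=(Ah)_i+\sum_kV_{ik}S_{jk}h_k .$$

For each column $x$ of $h$, we have $\|V\operatorname{diag}(x)S^\top\|_F\le b\|V\|\|S\|_F$. Lemma A.3 therefore gives

$$\mathbb E\operatorname{avg}_{i,j}\|\zeta_{ij}\|_{\mathcal H}^2\le C(\kappa^2+\rho)\le C\tilde\kappa^2 .$$

Choose $i,j$ independently and uniformly, and take $u=u_i$ and $T=T_{ij}$. The output changes by at most $2b|\zeta_{ij}|/n$, which proves the second part of (20). The first part follows from

$$Z\ge\tfrac12\|u_i-u_j\|_{\mathcal H}^2-b^2\|\zeta_{ij}\|_{\mathcal H}^2 .\qquad\square$$

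## E. Proof of Theorem V.1

Condition on $(S,W^0)$, and let $\mu_t$ be the law of $V_t$. For a law $\mu$, write $\mu_i$ for the marginal of row $i$, and $\mu_{i|-i}$ for its conditional law given the other rows. Since $\gamma$ is a product measure, the standard entropy inequalities give

$$\sum_i\mathrm{KL}(\mu_i\|\gamma_i)\le\mathrm{KL}(\mu\|\gamma)\le\sum_i\mathbb E_\mu\mathrm{KL}(\mu_{i|-i}\|\gamma_i).\tag{22}$$

For $L=1$, the output is an average of bounded functions of single rows. The loss has bounded Hessian, and $\|\nabla\mathcal L\|_F\le C$.

**1) A defective log-Sobolev inequality.** This step follows the method of [17], [18]. Take independent $V\sim\mu$ and $\widetilde V\sim\pi$. Let $V^{(i)}$ be $V$ with row $i$ taken from $\widetilde V$. Each such replacement changes the output by $O(1/n)$, and the $n$ changes sum to $f_{A+\widetilde V}-f_{A+V}$. Smoothness and convexity of $\ell$ give

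$$\sum_i\big[\mathcal L(A+V^{(i)})-\mathcal L(A+V)\big]\le\mathcal L(A+\widetilde V)-\mathcal L(A+V)+C/n .$$

Given the other rows, $\pi_{i|-i}$ minimizes the free energy of row $i$. Comparing it with the competitor $\pi_i$ gives

$$
\begin{aligned}
\mathbb E_\mu\mathrm{KL}(\mu_{i|-i}\|\pi_{i|-i})\ge{}&\beta\,\mathbb E_{\mu\otimes\pi}\big[\mathcal L(A+V)-\mathcal L(A+V^{(i)})\big]\\
&+\mathbb E_\mu\mathrm{KL}(\mu_{i|-i}\|\gamma_i)-\mathrm{KL}(\pi_i\|\gamma_i).
\end{aligned}
$$

Summing over $i$ and using (22), we obtain

$$\sum_i\mathbb E_\mu\mathrm{KL}(\mu_{i|-i}\|\pi_{i|-i})\ge\beta\big(\mathcal F(\mu)-\mathcal F(\pi)\big)-\frac C\tau=\mathrm{KL}(\mu\|\pi)-\frac C\tau .$$

As a function of one row, $\beta\mathcal L$ has oscillation at most $C/\tau$. A perturbation of the log-density with oscillation $a$ multiplies the log-Sobolev constant by at most $e^a$ (Holley–Stroock; see [21]). Applying the Gaussian log-Sobolev inequality to each $\pi_{i|-i}$ in this way gives

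$$\mathrm{KL}(\mu\|\pi)\le\frac{e^{C/\tau}}{2\beta\lambda}\,I(\mu\|\pi)+\frac C\tau,\qquad I(\mu\|\pi)=\int\Big|\nabla\log\frac{d\mu}{d\pi}\Big|^2d\mu .\tag{23}$$

**2) Entropy decay.** Let $\nu$ be the law at time one of (2) with the loss gradient removed. It is Gaussian, with variance $(1-e^{-2\lambda})/(\beta\lambda)$ per trainable entry. Girsanov's theorem gives $\mathrm{KL}(\mu_1\|\nu)\le C\beta$. Also,

$$\log\frac{d\nu}{d\pi}(V)\le Cn^2+\frac{\beta\lambda}2\|V\|_F^2+2b\beta .$$

Since $\sigma^2\le Cn$, we have $\mathbb E\|V_1\|_F^2\le Cn^2$ for the process at time one. Thus $\mathbb E\,\mathrm{KL}(\mu_1\|\pi)\le Cn^3/\tau$.

Along (2), $\frac d{dt}\mathrm{KL}(\mu_t\|\pi)=-\beta^{-1}I(\mu_t\|\pi)$. By (23) and Grönwall's inequality, after enlarging $C$, every $t\ge e^{C/\tau}\log n$ satisfies

$$\mathbb E\,\mathrm{KL}(\mu_t\|\pi)\le C/\tau,\qquad \mathbb E\mathcal F(\mu_t)\le\mathbb E\mathcal F(\pi)+C/n .\tag{24}$$

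Together with Lemma C.1, this proves claim 1.

**3) The laws of single neurons.** Write $\mu=\mu_t$ and $m_i=\frac12(\mu_i+\pi_i)$. Under $m=\bigotimes_im_i$, the output has variance $O(1/n)$. Its mean is the average of its means under $\mu$ and $\pi$. By smoothness and convexity of $\ell$,

$$\int\mathcal L\,dm\le\frac12\int\mathcal L\,d\mu+\frac12\int\mathcal L\,d\pi+\frac Cn .$$

Pinsker's inequality gives

$$
\begin{aligned}
&\tfrac12\mathrm{KL}(\mu_i\|\gamma_i)+\tfrac12\mathrm{KL}(\pi_i\|\gamma_i)-\mathrm{KL}(m_i\|\gamma_i)\\
&\qquad=\tfrac12\mathrm{KL}(\mu_i\|m_i)+\tfrac12\mathrm{KL}(\pi_i\|m_i)\ge\tfrac12\mathrm{TV}(\mu_i,\pi_i)^2 .
\end{aligned}
$$

Combining these two bounds with (22) and $\mathcal F(\pi)\le\mathcal F(m)$, we get

$$\sum_i\mathrm{TV}(\mu_i,\pi_i)^2\le\mathrm{KL}(\mu\|\pi)+C/\tau .$$

The misalignment $d_Q$ is an average over $i$ of $[0,1]$-valued functions of the $i$-th rows of the two runs. The runs are independent given $(S,W^0)$. So (24) implies

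$$\big|\mathbb E\,d_Q(W_t,W_t')-\mathbb E\,d_Q(W,W')\big|\le2\,\mathbb E\operatorname{avg}_i\mathrm{TV}(\mu_i,\pi_i)\le C(\tau n)^{-1/2}.\tag{25}$$

**4) The barriers.** For $L=1$, pre-activations are linear in the weights. Every $X$ on the segment from $W_t$ to $W_t'$ thus satisfies $d_Q(X,W_t)\le d_Q(W_t,W_t')$. By (9),

$$B_Q(W_t,W_t')\le C\sqrt{d_Q(W_t,W_t')}.$$

Claim 2 follows from (5) and (25).

For claim 3, we may again assume $\delta\le c_0g$. Apply step 3 of the proof of Lemma C.1 to $\mu_t$ in place of $\pi$. By (24), the bound (18) holds with an additional error $C/n$. No norm bound on $V_t$ is needed, because $\Pi$ is constant in Lemma A.1 when $L=1$. The proof of (19) therefore applies to $W_t,W_t'$. Combining it with (21) and (25) proves claim 3. $\square$
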